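# Shared Path Protection Is Within a Near-Logarithmic Factor of Complete Rerouting for Single Failures in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In shared path protection, each connection has one working path and one disjoint back-up path, both fixed in advance. Its endpoints switch to the back-up without learning where the failure is. In complete rerouting, all traffic may be rearranged after every failure. We bound the capacity gap between these two extremes for undirected networks with $n$ nodes and links, in which one node or link fails at a time. Whenever complete rerouting is feasible, shared path protection is feasible with $O(\log n\log\log n)$ times the capacity on each link. Here the algorithm chooses the paths, and each demand either may be split among path pairs or is no larger than the smallest capacity. This gives $O(\log n\log\log n)$-approximation algorithms for the fractional concurrent flow and network design problems with shared protection. For link failures, we also obtain an $O(\log^2 n\log\log n)$-approximation for design with integer capacities and unsplittable unit connections. Finally, splittable demands can be protected by path distributions chosen without knowing the demands. The factor is then $O(\log^2 n\log\log n)$ for link failures, and $O(\log^3 n(\log\log n)^2)$ if nodes may also fail. In directed networks the gap can be linear.

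Keywords – **Network design, shared protection, restorable flows, oblivious routing, approximation algorithms.**

## 1 Introduction

A network that must survive failures can save capacity by reacting to them in more elaborate ways. The most economical reaction is *complete rerouting*, which installs a new multicommodity flow for every failure. It is slow, and it disturbs traffic that the failure never touched. Operators therefore favor precomputed disjoint paths, with recovery handled by the endpoints and back-up capacity shared among connections that do not fail together.

Fleischer, Meyerson, Saniee, Shepherd and Srinivasan [8] build their model of *restorable flows* on this principle. They take a collection of disjoint paths for each commodity as input, and give an approximation scheme for routing on those paths. Finding the paths is left to a preprocessing phase, and the design problem is left open. Their model raises two basic questions. How much capacity is lost by committing to precomputed disjoint paths? And can good paths be found efficiently?

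The experimental evidence is encouraging. Stidsen et al. [17] solve the linear program over all disjoint path pairs for eight networks. They find that it needs only 3% to 8% more capacity than complete rerouting. They also show that its pricing problem is strongly NP-hard, and in practice the paths are often chosen by heuristics such as [13]. We know of no earlier polylogarithmic bound for general networks, either on the gap or on the approximation ratio.

If the back-up route could depend on the failed element, a factor of two would be immediate: keep the working flow, and send the interrupted traffic as complete rerouting would. A single back-up path creates two difficulties.

- It must bypass every element of the working path, and any one failure activates all of these bypasses. A link that carries many connections can thus trigger many detours through one thin link far away.
- A working path may have no disjoint partner, even when a disjoint pair exists. The working paths must then change, which changes the sets of connections that fail together.

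Our contributions are as follows. The network is undirected and has $n$ nodes and links in total. At most one element, from a prescribed set of nodes and links, fails at a time.

1. If complete rerouting is feasible, we compute in polynomial time a routing on working/back-up pairs with congestion $O(\log n\log\log n)$ in every state (Theorem 10). Demands may be split among pairs. One pair per commodity suffices if no demand exceeds the smallest capacity (Corollary 12).
2. The fractional concurrent flow and design problems, with the paths to be chosen, can be approximated within the same factor (Corollary 11). For link failures, the integer design problem with unit connections can be approximated within $O(\log^2 n\log\log n)$ (Theorem 13). In the design problems, costs are linear and there is no upper limit on capacity.
3. One distribution over path pairs for each pair of terminals works for *all* demands that complete rerouting can support. Its congestion is $O(\log^2 n\log\log n)$ for link failures and $O(\log^3 n(\log\log n)^2)$ in general (Theorem 5). This extends oblivious routing to protected traffic.

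These guarantees concern capacity. They do not cover the expected-cost objective of [8].

The closest earlier guarantees concern other forms of recovery or special instances. Chekuri et al. [6] give constant-factor approximations for local restoration, where a detour joins the two ends of the failed link. Italiano, Rastogi and Yener [11] treat the restoration of tree networks. Matuschke, McCormick and Oriolo [15] reroute a single commodity from the point of failure. Cohen and Nakibly [7] study throughput under several MPLS recovery schemes. Bruhn et al. [5] compare multiroute and ordinary flows for a single source and uniform capacities. Applegate, Breslau and Cohen [3] compute demand-oblivious restoration strategies by linear programming.

Section 2 describes the model. Section 3 recalls routing on spanning trees and reduces our problem to one of reserving non-tree links; this resolves the second difficulty above. As a warmup, Section 4 makes the reservations without looking at the demands. Section 5 presents the main algorithm, which resolves the first difficulty at constant cost. Section 6 treats integral solutions, Section 7 gives lower bounds, and Section 8 concludes.

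## 2 The Model

We are given a connected undirected network $G=(V,E)$, possibly with parallel links, and capacities $u(e)>0$. Let $n=|V|+|E|$. Each commodity $k\in K$ has distinct terminals $s_k,t_k$ and a demand $d_k$. A set $\Phi\subseteq V\cup E$ lists the *fallible* elements. The states are the normal state $q_0$ and one state for each $q\in\Phi$. In state $q$, the element $q$ is deleted, and commodities having $q$ as a terminal are dropped.

The demands are *reroutable* if, in every state, the remaining commodities have a multicommodity flow within the capacities $u$. This is a linear condition of polynomial size, and it is necessary for any recovery scheme.

Two $s_k$–$t_k$ paths are *diverse* if they share no fallible element other than $s_k$ and $t_k$. For $\Phi=E$ this means link-disjoint. For $\Phi=V\cup E$ the paths must also be internally node-disjoint.

A *protected routing* gives each commodity a probability distribution over ordered diverse pairs $(A,B)$, and splits its demand accordingly. Traffic uses the working path $A$ unless $A$ contains the failed element, in which case it uses the back-up $B$. The load of link $e$ in state $q$ is

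$$\mathrm{load}_q(e)=\sum_{k:\,q\notin\{s_k,t_k\}} d_k\Big(\Pr\nolimits_k[q\notin A,\ e\in A]+\Pr\nolimits_k[q\in A,\ e\in B]\Big).$$

The *congestion* is $\max_{q,e}\mathrm{load}_q(e)/u(e)$. For $\Phi=E$, regarding each pair as a commodity with two precomputed paths gives a restorable flow in the sense of [8].

### 2.1 An equivalent problem

Subdivide every link once. Give both halves the original capacity, and make the midpoint fallible exactly when the link was. This preserves reroutability, diversity and congestion. From now on, therefore, **only nodes fail**, and $G$ has $n$ nodes and $m\le 2n$ links. We speak of *link failures* when every fallible node is a midpoint.

### 2.2 Notation

For a vector $x$ and a set $S$, write $x(S)=\sum_{e\in S}x(e)$.

Let $T$ be a rooted spanning tree, and let $T_v$ be the subtree rooted at $v$. The *top* of a tree path is its node nearest the root. Links outside $T$ are *chords*. For a chord $b$, let $T[b]$ be the tree path between its ends, and let $\mathrm{top}(b)$ be the top of that path.

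Let $P_k$ be the tree path from $s_k$ to $t_k$. For a tree link $a$, put

$$D(a)=\sum_{k:\,a\in P_k}d_k,\qquad y_T(a)=u(a)+\sum_{b:\,a\in T[b]}u(b).$$

Put $y_T(b)=0$ for chords. Since $y_T(a)$ is the capacity of the cut defined by $T-a$, demands that are routable within $u$ satisfy

$$D(a)\le y_T(a).\tag{1}$$

## 3 From Spanning Trees to Disjoint Paths

Räcke [16] showed that trees of low stretch yield distributions over trees of low congestion. Andersen and Feige [2, Theorem 6 and Section 4.5] give this transfer for spanning trees. Applied to the trees of Abraham and Neiman [1], it reads as follows.

**Theorem 1 ([1, 2, 16])** *There is $\alpha=O(\log n\log\log n)$, $\alpha\ge1$, with the following property. For any connected capacitated multigraph with at most $n$ nodes and $2n$ links, one can compute in polynomial time a distribution on polynomially many spanning trees such that $\mathbf E[y_T(e)]\le\alpha\,u(e)$ for every link $e$.*

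A recent preprint of Hajiaghayi [10] reports logarithmic bounds for spanning trees. We do not rely on it, but $\alpha=O(\log n)$ would remove every $\log\log n$ factor from our results.

### 3.1 Reservations

Fix $T$. For $v\in\Phi$, form $G_v$ by deleting $v$, contracting each component of $T-v$, and discarding loops. The links of $G_v$ are the chords $b$ for which $v$ is interior to $T[b]$. Let $K_v$ be the set of commodities for which $v$ is interior to $P_k$. Reroutability implies:

> **(R)** For every $v\in\Phi$, the commodities of $K_v$ can be routed simultaneously in $G_v$ within the capacities $u$.

A *reservation* for commodity $k$ is a nonnegative vector $x_k$ on the chords with two properties.

- $x_k(b)=0$ unless $T[b]$ and $P_k$ share a node.
- Whenever $k\in K_v$, the graph $G_v$ with capacities $x_k$ carries a unit flow between the terminals of $k$.

A family of reservations has *overlap* $C$ if

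$$\sum_{k:\,z\in P_k}d_k\,x_k(b)\le C\,u(b)\qquad\text{for every chord }b\text{ and every node }z\in T[b].\tag{2}$$

The total reservation on a chord may be far above its capacity. Condition (2) limits only the commodities that meet at one node of $T[b]$.

### 3.2 Extracting the pairs

The working path that we extract need not be $P_k$. Properties (iii) and (iv) below show that (2) still controls its load and the effect of its failures.

**Lemma 2** *From $T$, $P=P_k$ and a reservation $x_k$, one can compute in polynomial time a distribution on diverse pairs $(A,B)$ such that:*

*(i) each chord $b$ lies in $A\cup B$ with probability at most $x_k(b)$;*

*(ii) each tree link of $A$ lies on $P$ or on $T[b]$ for a chord $b$ of $A$, and likewise for $B$;*

*(iii) for each chord $b$ of $A$, the node $\mathrm{top}(b)$ lies on $P$;*

*(iv) for each node $q$ of $A$ and chord $b$ of $B$, the node of $T[b]$ nearest to $q$ in $T$ lies on $P$.*

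*Proof:* Call the components of $T-V(P)$ *pieces*. Each piece is joined to $P$ by exactly one tree link. Form a network $N$ by contracting every piece and deleting the chords with $x_k(b)=0$. Give capacity 1 to each piece and to each fallible interior node of $P$. Give capacity $x_k(b)$ to each chord $b$, and capacity 2 to all other nodes and links.

We claim that $N$ has an $s_k$–$t_k$ flow of value 2. Otherwise, some set of nodes and links of total capacity less than 2 separates the terminals. This set meets $P$. Hence it consists of one fallible interior node $v$ of $P$, together with chords of total capacity less than 1. The unit flow in $G_v$ has a path avoiding these chords. That path lifts to an $s_k$–$t_k$ walk in $N$ avoiding the whole set, a contradiction.

Make the flow acyclic. By flow integrality, it is a convex combination of integral flows of value 2 that use the same arcs and obey the node capacities; compare the multiroute flows of Kishimoto [12]. Each integral flow consists of two paths, which share no piece and no fallible interior node of $P$. Expand each visit to a piece into the corresponding tree path inside it. The resulting paths in $G$ are diverse, and (i) holds.

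The nodes that are not descendants of the top of $P$ all lie in one piece, if there are any. At most one of the two paths visits this piece. Name the paths so that $A$ avoids it.

For (ii), a path enters and leaves a piece either by two chords, or by one chord and the joining tree link. For each such chord $b$, the path $T[b]$ meets $P$. It therefore contains the whole tree path from the end of $b$ in the piece to $P$. These tree paths cover the tree links used in the visit.

For (iii), both ends of $b$ are descendants of the top of $P$, and hence so is $\mathrm{top}(b)$. Also $\mathrm{top}(b)$ is an ancestor of a node of $T[b]\cap P$. Thus it lies on $P$.

For (iv), let $q'$ be the node of $P$ nearest to $q$. If $q\ne q'$, then $q$ lies in a piece that $B$ does not visit. That piece contains no end of $b$, so $T[b]$ avoids it. In either case, $q$ and $q'$ have the same nearest node on $T[b]$. This node lies on the tree path from $q'$ to any node of $T[b]\cap P$, and that path is part of $P$. ■

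**Lemma 3** *If the reservations have overlap $C$, then in every state $q$ the routing of Lemma 2 satisfies*

$$\mathrm{load}_q(b)\le 2C\,u(b),\qquad \mathrm{load}_q(a)\le D(a)+2C\sum_{b:\,a\in T[b]}u(b)\tag{3}$$

*for all chords $b$ and tree links $a$. Suppose also that the demands are reroutable, and that such reservations are given for every tree of Theorem 1. Then the mixture of these routings has congestion at most $(4C+1)\alpha$.*

*Proof:* Fix $q$ and $b$. By (i), (iii) and (2) with $z=\mathrm{top}(b)$, the working paths put at most $Cu(b)$ on $b$. If $q\in\Phi$, let $z$ be the node of $T[b]$ nearest to $q$. By (i), (iv) and (2), the activated back-ups also put at most $Cu(b)$ on $b$.

By (ii), $\mathrm{load}_q(a)\le D(a)+\sum_{b:\,a\in T[b]}\mathrm{load}_q(b)$. This proves (3).

By (1), every link $e$ then has load at most $2Cu(e)+(2C+1)y_T(e)$. Taking the expectation over $T$ proves the last claim. ■

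## 4 The Oblivious Protection Problem

We first choose reservations that do not depend on the demands. Take one commodity for every pair of possible terminals that remains connected in every state where both survive. No other pair can have a positive reroutable demand.

Fix $T$. For each $v\in\Phi$, apply Theorem 1 to each component of $G_v$, obtaining a random spanning forest. Let $p_v(b)$ be the probability that chord $b$ is in this forest. For $k\in K_v$, let $\pi^v_k(b)$ be the probability that $b$ is on the forest path between the terminals of $k$. For $k\notin K_v$, put $\pi_k^v(b)=0$. Then $\pi^v_k(b)\le p_v(b)$.

By (R), and by (1) applied in $G_v$, every reroutable demand satisfies

$$\sum_k d_k\,\pi_k^v(b)\le\alpha'u(b)\tag{4}$$

with $\alpha'=\alpha$. For link failures we may take $\alpha'=1$. In that case $G_v$ has at most two vertices, and we choose one of its links with probability proportional to capacity.

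Define

$$x_k(b)=2\max\{\pi_k^v(b):\ v\in\Phi,\ p_v(b)\ge 1/(2m)\},$$

where an empty maximum is zero.

**Lemma 4** *The vectors $x_k$ are reservations. For every reroutable demand, they have overlap $(18+12\ln m)\alpha'$.*

*Proof:* If $\pi^v_k(b)>0$, then $v$ lies on both $P_k$ and $T[b]$. With probability at least $1/2$, the forest of $G_v$ contains no chord with $p_v(b)<1/(2m)$. Conditioned on this event, the forest path gives a unit flow within the capacities $x_k$. So $x_k$ is a reservation.

Fix $b$ and $z\in T[b]$, and put $w=\alpha'u(b)$. We bound $\sum_{k:\,z\in P_k}d_kx_k(b)/2$ by treating separately the node $v=z$ and the nodes on each side of $z$ along $T[b]$. By (4), the node $z$ contributes at most $w$.

On one side, list the fallible nodes with $p_v(b)\ge1/(2m)$ as $v_1,\dots,v_r$, in order away from $z$. Let $M_i$ be the total demand of the commodities whose tree paths contain both $z$ and $v_i$. Let $M_{r+1}=0$.

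For $i<r$, a commodity counted in $M_{i+1}$ has its terminals at the two ends of $b$ in $G_{v_i}$. It therefore has $\pi_k^{v_i}(b)=p_{v_i}(b)$, and (4) gives

$$M_{i+1}\,p_{v_i}(b)\le w.\tag{5}$$

Let group $i$ consist of the commodities counted in $M_i$ but not in $M_{i+1}$, and ignore groups of zero demand. Only $v_1,\dots,v_i$ matter for group $i$. For $j<i$, (5) gives $p_{v_j}(b)\le w/M_{j+1}\le w/M_i$. For $v_i$ itself,

$$\sum_{k\in\text{group }i}d_k\pi_k^{v_i}(b)\le 2w\,\frac{M_i-M_{i+1}}{M_i}.$$

This follows from (4) if $M_{i+1}\le M_i/2$, and from (5) otherwise. Since probabilities are at most 1, group $i$ contributes at most $(M_i-M_{i+1})\min\{1,3w/M_i\}$.

Group 1 contributes at most $w$ by (4), and $M_2\le 2mw$ by (5). Hence this side contributes at most

$$w+\int_0^{2mw}\min\{1,3w/t\}\,dt\le(4+3\ln m)\,w.$$

Adding both sides and $z$, and then doubling, proves the lemma. ■

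**Theorem 5** *For every undirected network with single failures, one can compute in polynomial time a protected routing, independent of the demands, with the following guarantee. For every reroutable demand, its congestion is $O(\alpha\log n)$ for link failures and $O(\alpha^2\log n)$ for arbitrary $\Phi$.*

*Proof:* The trees, the reservations and the construction of Lemma 2 do not use the demands. Apply Lemmas 3 and 4. ■

## 5 Shared Protection for Known Demands

The logarithm in Lemma 4 arises because cuts of many different sizes all draw on the same chord. We now obtain constant overlap. We handle small cuts first, and let each cut use only chords that are still lightly reserved there. Until Theorem 10, we fix $T$ and assume only (R).

### 5.1 Gates and requests

The vertices of $G_v$ are the subtrees $T_g$ for the children $g$ of $v$ and, unless $v$ is the root, one vertex $\omega$ representing $V\setminus T_v$. Chords between two child subtrees are *lateral* at $v$. Each chord is lateral only at its top, if at all.

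Let $L(g)$ be the set of chords between $T_g$ and $\omega$, and let $U(g)=u(L(g))$. A commodity *passes* $g$ if it has one terminal in $T_g$ and the other outside $T_v$. Let $F(g)$ be the total demand passing $g$. A child $g$ of a fallible node is a *gate* if

$$U(g)>0\quad\text{and}\quad F(g)\le 2U(g).$$

Each commodity $k$ has two *legs*, the tree paths from its terminals up to the top of $P_k$. For a leg $\ell$ of $k$, write $d_\ell=d_k$.

**Lemma 6** *One can compute nonnegative vectors $x^0_k$ on the chords, and requests $r_\ell(g)\ge0$, such that:*

*(a) For a leg $\ell$ of $k$, $r_\ell(g)=0$ unless $g$ is a gate whose parent lies on $\ell$ and is interior to $P_k$. The requests of $\ell$ at the children of any one node sum to at most 1.*

*(b) $\sum_\ell d_\ell\,r_\ell(g)\le2U(g)$ for every gate $g$.*

*(c) $x_k^0(b)=0$ unless $\mathrm{top}(b)\in P_k$, and $\sum_kd_kx^0_k(b)\le3u(b)$.*

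*(d) Each $k\in K_v$ has a unit flow in $G_v$ made of a flow avoiding $\omega$ and one escape flow for each leg $\ell$ of $k$ containing $v$. The escape flow joins the terminal of $\ell$ to $\omega$, has value at most 1, and puts $r_\ell(g)$ on $L(g)$. Together these flows put at most $x_k^0(b)$ on each lateral chord $b$.*

*Proof:* Fix $v\in\Phi$, and decompose the flow given by (R) into simple paths. Keep the paths that avoid $\omega$, and cut the others at $\omega$. The cut paths route some supplies $\sigma(g)$ from the children to $\omega$ within $u$, and $\sigma(g)\ge F(g)$.

Thus every set $Z$ of children has cut capacity at least $\sigma(Z)$ in $G_v$. A child that is not a gate has $U(g)\le\sigma(g)/2$. After deleting $L(g)$ for all such children, the cut around $Z$ still has capacity at least $\sigma(Z)/2$. By the max-flow min-cut theorem, the supplies can be routed to $\omega$ within $2u$, using $L(g)$ only for gates $g$.

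Decompose this flow into simple paths. Share the paths starting at each child among the legs that supply it, in proportion to their supplies. Dividing by $d_\ell$ gives the escape flows and the requests.

For $b$ lateral at $v$, let $x_k^0(b)$ be the flow of $k$ on $b$, per unit of demand, in the kept paths and the escape flows. Over all commodities, these use at most $u(b)$ and $2u(b)$ respectively. ■

As in tree augmentation [9], we split each chord $b$ into two *strands*: the tree paths from its two ends up to $\mathrm{top}(b)$. Each strand $\beta$ has $u(\beta)=u(b)$. We identify a chord of $L(g)$ with its strand that starts in $T_g$. Thus $L(g)$ is the set of strands that start in $T_g$ and end strictly above the parent of $g$.

The algorithm keeps a vector $x_\ell\ge\mathbf 0$ on the strands for each leg. Consider a request $r_\ell(g)>0$. Let $v$ be the parent of $g$, and let $g'$ be the child of $v$ on $\ell$. The request is *served* if

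$$x_\ell(L(g))\ge r_\ell(g)\qquad\text{or}\qquad x_\ell(L(g'))\ge1.\tag{6}$$

The second alternative lets the leg reach $\omega$ directly. It makes the following trimming possible.

**Lemma 7** *Suppose $k$ passes the gate $g$, and $\ell$ is its leg starting in $T_g$. The entries of $x_\ell$ on $L(g)$ can be lowered so that $x_\ell(L(g))\le3$ and every served request remains served.*

*Proof:* Assume $x_\ell(L(g))>3$. Write $\ell=(v_0,v_1,\dots)$ from its terminal upward, with $g=v_j$. The *entry* of $\beta\in L(g)$ is the least $i$ such that $\beta$ starts in $T_{v_i}$. It is at most $j$. Choose three vectors on $L(g)$, each dominated by $x_\ell$.

- $x^1$ takes mass 1 greedily from the strands with the highest tops.
- $x^2$ takes mass 1 greedily from the strands with the smallest entries. Let $i^*$ be the largest entry that it uses.
- $x^3$ takes mass $\min\{r_\ell(\tilde g),\,x_\ell(L(g)\cap L(\tilde g))\}$ from $L(g)\cap L(\tilde g)$, for each gate $\tilde g$ that is a child of $v_{i^*}$. Its total mass is at most 1 by Lemma 6(a).

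Replace $x_\ell$ on $L(g)$ by the coordinatewise maximum of these vectors. We check the requests at the children of each $v_i$.

If $i<i^*$, the strands of $L(g)$ that occur in (6) have entry less than $i^*$. The vector $x^2$ retains them in full.

If $i=i^*$, the same argument shows that $x_\ell(L(v_{i-1}))$ is unchanged. The vector $x^3$ preserves the first alternative of (6). There are no requests at the children of $v_0$.

If $i^*<i\le j+1$, the support of $x^2$ lies in $L(v_{i-1})$. So the second alternative holds.

If $i>j+1$, the only affected set in (6) is $L(v_{i-1})$. Its intersection with $L(g)$ consists of the strands of $L(g)$ that end strictly above $v_i$. The vector $x^1$ retains either all their mass or mass 1. So either nothing changes or the second alternative holds. ■

### 5.2 The algorithm and its analysis

The algorithm is given in Figure 1.

> **Reserve**$(T,u,d)$
>
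> Compute $x^0$ and $r$ by Lemma 6. Set $x_\ell\equiv\mathbf 0$ for every leg $\ell$.
>
> **For** each gate $g$, in nondecreasing order of $U(g)$:
>
> 1. For each commodity passing $g$, trim its leg starting in $T_g$ by Lemma 7.
> 2. For $\beta\in L(g)$, let $h(\beta)=\sum d_\ell x_\ell(\beta)$, summed over both legs of all commodities passing $g$. Let $L'=\{\beta\in L(g):h(\beta)\le16u(\beta)\}$.
> 3. For each leg $\ell$ and each $\beta\in L'$, set $x_\ell(\beta)\leftarrow\max\{x_\ell(\beta),\ r_\ell(g)\,u(\beta)/u(L')\}$.
>
> **Return** $x_k(b)=x_k^0(b)+\sum x_\ell(\beta)$, summed over the legs $\ell$ of $k$ and the strands $\beta$ of $b$.

Figure 1: Reservations with constant overlap.

**Lemma 8** *In every iteration, $u(L')\ge U(g)/2$. The returned vectors are reservations.*

*Proof:* Let $k$ pass $g$. After step 1, its leg starting in $T_g$ has mass at most 3 on $L(g)$.

Consider its other leg, and let $t$ be the top of $P_k$. The nodes of this leg below $t$ have subtrees disjoint from $T_g$. So the leg can have gained mass on $L(g)$ at only one gate, namely the child of $t$ whose subtree contains $g$. Step 3 at that gate adds mass at most 1.

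Therefore $h(L(g))\le4F(g)\le8U(g)$, and the strands of $L(g)\setminus L'$ have total capacity at most $U(g)/2$.

Step 3 serves all requests at $g$, and by Lemma 7 they remain served. At termination, take $k\in K_v$ and a leg of $k$ containing $v$. If the second alternative of (6) holds, send its escape flow directly to $\omega$. Otherwise all its requests at the children of $v$ meet the first alternative. Its escape flow then fits after redistribution among the parallel links of each $L(g)$. By Lemma 6(d), $x_k$ supports a unit flow in $G_v$.

Finally, $x_\ell(\beta)$ is raised only at gates whose parent lies on both $\ell$ and $\beta$. With Lemma 6(c), this gives the support condition. ■

**Lemma 9** *The returned reservations have overlap 123.*

*Proof:* Fix a strand $\beta=(w_0,w_1,\dots)$, listed upward, and a node $z=w_j$. We first show that the final values satisfy

$$\sum_{k:\,z\in P_k}\ \sum_{\ell\text{ a leg of }k}d_\ell\,x_\ell(\beta)\le60\,u(\beta).\tag{7}$$

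For each leg $\ell$ with a positive term in (7), let $w_{i(\ell)}$ be the last gate at which $x_\ell(\beta)$ increased. Then $\ell$ contains $w_{i(\ell)+1}$. The entry $x_\ell(\beta)$ can only decrease afterwards, so Lemma 8 gives

$$x_\ell(\beta)\le\frac{2\,r_\ell(w_{i(\ell)})\,u(\beta)}{U(w_{i(\ell)})}.\tag{8}$$

By (8) and Lemma 6(b), the legs with any one value of $i(\ell)$ contribute at most $4u(\beta)$. In particular this bounds the legs with $i(\ell)+1=j$.

The remaining legs form a lower class, with $i(\ell)+1<j$, and an upper class, with $i(\ell)+1>j$. Fix a nonempty class. Let $i^*$ be its largest value of $i(\ell)$ if it is the lower class, and its smallest value if it is the upper class. Put $g=w_{i^*}$.

Every leg of the class with $i(\ell)\ne i^*$ belongs to a commodity that passes $g$. In the lower class, its tree path contains $w_{i(\ell)+1}\in T_g$ and also $z$, which is strictly above the parent of $g$. In the upper class, its tree path contains $z\in T_g$ and also $w_{i(\ell)+1}$, which is strictly above the parent of $g$.

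Now divide the class according to the time of the last increase.

- Legs last increased *at* $g$ contribute at most $4u(\beta)$.
- Legs last increased *before* $g$ was processed were counted in $h(\beta)$ at $g$, with values no smaller than their final ones. Some leg was raised on $\beta$ at $g$, so $\beta\in L'$ in that iteration. These legs contribute at most $16u(\beta)$.
- Legs last increased *after* $g$ was processed have $x_\ell(\beta)\le2u(\beta)/U(g)$, by (8) and the order of the gates. Their total demand is at most $2F(g)\le4U(g)$. They contribute at most $8u(\beta)$.

Each class thus contributes at most $28u(\beta)$, which proves (7).

Now fix a chord $b$ and a node $z\in T[b]$. If a strand $\beta$ of $b$ contains $z$, apply (7). If it does not, every path $P_k$ that contains $z$ and meets $\beta$ also contains $\mathrm{top}(b)$, so apply (7) at $\mathrm{top}(b)$. Adding the two strands and Lemma 6(c) gives $60+60+3=123$. ■

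**Theorem 10** *Let $G$ be an undirected network in which any one element of a set $\Phi$ of nodes and links may fail. If the demands are reroutable, a protected routing with congestion at most $493\alpha=O(\log n\log\log n)$ can be computed in polynomial time.*

*Proof:* Run Reserve on each tree of Theorem 1, and apply Lemmas 8, 9 and 3. Each run solves at most $2n$ flow problems and makes at most $n$ iterations, each taking polynomial time. ■

The *concurrent* problem asks for the largest $\lambda$ such that $\lambda d$ has a protected routing of congestion at most 1. The *design* problem gives costs $c(e)\ge0$ and asks for capacities of least total cost that admit such a routing of $d$. It places no upper limit on the capacities.

**Corollary 11** *For undirected networks with single failures, the concurrent and design problems have polynomial-time $O(\log n\log\log n)$-approximation algorithms. The guarantees hold even against the optimum for complete rerouting.*

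*Proof:* A protected routing of congestion at most 1 certifies reroutability. So the corresponding linear programs for complete rerouting are relaxations. Solve them, delete links of capacity zero, and apply Theorem 10 to each component. Then divide the demands, or multiply the capacities, by $493\alpha$. ■

## 6 Extension to unsplittable connections and integer capacities

Suppose each commodity independently draws one pair from its distribution. Every load is then a sum of independent variables, and there are $O(n^2)$ combinations of a link and a state. By the Chernoff bound, a sum of independent $[0,1]$ variables with mean at most $\mu$ is $O(\mu+\log n)$ with probability at least $1-n^{-5}$. Applying this to $\mathrm{load}_q(e)/u(e)$ gives the following.

**Corollary 12** *In Theorem 10, suppose no demand exceeds the smallest link capacity. Then a randomized polynomial-time algorithm finds, with high probability, a single diverse pair for each commodity, with congestion $O(\log n\log\log n)$.*

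In the *integer design problem*, we are given an explicit list of unit connections, with repetitions allowed. Each must receive one diverse pair, and capacity is bought in integer amounts at linear cost. Rounding a fractional design directly is unsafe, since a link of tiny fractional capacity may be reserved by many connections. We therefore round the chord capacities first.

**Theorem 13** *For undirected networks with single link failures, the integer design problem has a randomized polynomial-time $O(\log^2n\log\log n)$-approximation algorithm.*

*Proof:* Give each half of a subdivided link half its cost. Let $u$ be an optimal fractional design for complete rerouting, so that $c\cdot u$ is a lower bound on the optimum. Treat each component of its support separately. By Theorem 1, we can find a tree with $\sum_a c(a)y_T(a)\le\alpha\,c\cdot u$. Root it at an original node. For a chord $b$, put $\hat c(b)=c(b)+c(T[b])$. Then $\sum_b\hat c(b)u(b)\le(1+\alpha)\,c\cdot u$.

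A fallible midpoint $v$ with $K_v\ne\emptyset$ has exactly one child $g$, and (R) at $v$ says that $u(L(g))\ge|K_v|$. Consider the linear program that buys an amount $w(\beta)\ge0$ of each strand, at the price $\hat c$ of its chord, subject to $w(L(g))\ge|K_v|$ for all such $v$.

The column of a strand marks the constrained midpoints in its interior, and this interior is an upward path of $T$. The constraint matrix is therefore a submatrix of a network matrix, and is totally unimodular. Buying $u(b)$ of both strands of each chord is feasible. Hence we can find an integral solution of cost at most $2(1+\alpha)\,c\cdot u$.

Let $w(b)$ be the total amount bought of the strands of $b$, and discard the chords with $w(b)=0$. Condition (R) holds for the chord capacities $w$. By Lemmas 8 and 9 and by (3), there is a protected routing whose loads are at most

$$\hat z(b)=246\,w(b),\qquad \hat z(a)=D(a)+246\sum_{b:\,a\in T[b]}w(b).$$

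The vector $\hat z$ is integral, and by (1) its cost is $O(\alpha)\,c\cdot u$.

Draw one pair per connection. Links with $\hat z(e)=0$ carry no traffic. All other links have $\hat z(e)\ge1$, so with high probability their loads are $O(\log n)\,\hat z(e)$ in every state. Buy the maximum load of each link. ■

## 7 Lower Bounds

The following examples show that our results need both shared capacity and undirected links, and that Theorem 5 must lose at least a logarithm. The first example is folklore.

**Proposition 14** *Suppose any single link may fail.*

*(a) Dedicated 1+1 protection, which reserves both paths at all times, can need congestion $\Omega(n)$ on a reroutable undirected instance.*

*(b) A protected routing can need congestion $\Omega(n)$ on a reroutable directed instance.*

*(c) In some undirected networks, every demand-independent protected routing has congestion $\Omega(\log n)$ for some reroutable demand.*

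*Proof:* (a) Take a cycle with $N$ links of capacity 2, and a unit demand between the ends of each link. These demands are reroutable. Every diverse pair covers the whole cycle, so 1+1 protection has congestion $N/2$.

(b) Take unit-capacity arcs $s_i\to v$ and $s_i\to w$ for $i=1,\dots,N$, and a unit-capacity arc $w\to v$. Add two parallel arcs $v\to t$ of capacity $N$. Unit demands from each $s_i$ to $t$ are reroutable.

In a diverse pair, one path uses $w\to v$, and the two paths use different arcs into $t$. The path through $w$ therefore carries the traffic when the other path's arc into $t$ fails. So the loads of $w\to v$ under the two failures of arcs into $t$ sum to $N$.

(c) Oblivious routing on the square grid has competitive ratio $\Omega(\log n)$ [4, 14]. Double every link of the grid. Every demand routable in the grid becomes reroutable. The working paths of a demand-independent protected routing project to an oblivious routing of the grid with at most twice the congestion. ■

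## 8 Conclusions

For single node or link failures in undirected networks, precomputed disjoint path pairs with shared capacity come within $O(\log n\log\log n)$ of complete rerouting, and suitable pairs can be found in polynomial time. Apart from a constant, the whole loss comes from Theorem 1, which does not involve failures.

Several questions remain. We know of no superconstant lower bound for Theorem 10, and a constant upper bound would come closer to explaining the experiments of [17]. For oblivious protection against link failures, the best ratio lies between $\Omega(\log n)$ and $O(\log^2n\log\log n)$. Finally, we do not know whether $f+1$ precomputed disjoint paths come within a factor polynomial in $f$ and $\log n$ of complete rerouting under $f$ simultaneous failures.
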